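# Concentration bounds for RVI Q-learning for average cost MDPs, and the price of monotone stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that asynchronous RVI Q-learning has no polynomial finite time guarantee for any nonincreasing stepsize sequence bounded by $1/3$. It can need $\exp(K^c)$ samples on an uncontrolled chain whose size and hitting times are at most $K$. If the first few visits to each state-action pair are ignored, the same algorithm obeys an all-time concentration bound of order $\sqrt{(\log n)/n}$ with polynomial constants.

## I. Introduction

Q-learning [1] for the discounted cost is a stochastic approximation of a max-norm contraction, and its finite time theory rests on that fact. The average cost Bellman operator is only nonexpansive. Abounadi, Bertsekas and Borkar [2] proposed two ways around this. RVI Q-learning subtracts a reference entry of the table, the offset, from each update. SSP Q-learning follows Bertsekas [3] in passing to a family of stochastic shortest path problems, each of which is contractive. Haque and Borkar [4] used that contraction to obtain a concentration bound for the SSP scheme, and identified its absence as the obstacle to a similar bound for RVI. Yet RVI was the faster of the two in their experiments, by a margin that shrank on sparser chains, and they called for a theoretical study.

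There is now an $O(1/n)$ mean square bound for SSP Q-learning [5], and there are convergence rates for RVI Q-learning in its synchronous form [6]–[8]. On a single trajectory, finite time bounds are known for modified algorithms. These remove the offset from the update [9], use lazy transitions [10], or solve a sequence of discounted problems [11]. For asynchronous RVI Q-learning itself, the published results we know of are asymptotic [2], [12], [13]. They use local clocks, meaning that the stepsize of a pair is indexed by its own visit count. A closely related scheme can diverge without local clocks [14].

We show that the obstacle noted in [4] is real, and that local clocks do not remove it. With nonincreasing stepsizes, asynchronous RVI Q-learning has stretched exponential sample complexity. This happens with a single action, so neither exploration nor the minimization over actions is responsible. We also give the missing concentration bound. It holds for the unmodified recursion when the stepsize is zero for an initial number of visits and then inversely proportional to the visit count.

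Section II gives the background and Section III states the result. Section IV proves it, and Section V compares RVI with the SSP scheme.

## II. Background

### A. Preliminaries

Let $\{X_n\}$ be a controlled Markov chain on a finite set $S$, with actions $Z_n$ in a finite set $U$ and transition probabilities $p(j|i,u)$. Write $y=(i,u)$ for a pair and $Y_n=(X_n,Z_n)$. At time $n$ the learner observes a cost $k_n\in[0,1]$ with conditional mean $k(Y_n)$. The symbol $\|\cdot\|$ denotes the max-norm or its operator norm, and $|\cdot|$ denotes the Euclidean norm.

As in [4], assume that a state $i_0$ is reached from every state under every stationary policy. Let $\tau<\infty$ be the largest expected number of steps (at least one) needed to reach $i_0$, over all policies and initial states. Put
$$(TQ)(y)=k(y)+\sum_j p(j|y)\min_vQ(j,v).$$
If $\beta$ is the optimal average cost, the equation $Q=TQ-\beta\mathbf 1$ has a solution, unique up to an additive constant [15]. Fix $y_0=(i_0,u_0)$ and let $Q^*$ be the solution with $Q^*(y_0)=\beta$.

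The solution $Q^\circ$ with $\min_uQ^\circ(i_0,u)=0$ is the Q-factor of the shortest path problem with cost $k-\beta$ and terminal state $i_0$ [3]. Hence $\|Q^\circ\|\le\tau$ and $\|Q^*\|\le3\tau$. The same formulation gives
$$\min_{c\in\mathbb R}\|Q-Q^*-c\mathbf 1\|\le\tau\,\|TQ-\beta\mathbf 1-Q\|. \tag{1}$$
Indeed, shift $Q$ so that $\min_uQ(i_0,u)=0$, and let $r$ be the norm on the right. Then $\Delta(y)=|Q(y)-Q^\circ(y)|$ satisfies $\Delta(y)\le r+\sum_{j\ne i_0}p(j|y)\max_v\Delta(j,v)$. Iterating gives $\Delta\le\tau r$.

### B. RVI Q-learning

Actions are drawn from a fixed randomized stationary policy. Let $\pi$ be the stationary law of $\{Y_n\}$, and assume $\mu:=\min_y\pi(y)>0$. Let $\nu_n(y)$ count the visits to $y$ at times $1,\dots,n$. Given stepsizes $a(1),a(2),\dots\in[0,1]$, put $a_n(y)=a(\nu_n(y))I\{Y_n=y\}$. The algorithm of [2], started at $Q_1=0$, is
$$Q_{n+1}(y)=Q_n(y)+a_n(y)\Big(k_n+\min_vQ_n(X_{n+1},v)-Q_n(y_0)-Q_n(y)\Big). \tag{2}$$
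Its mean field $F(Q)=TQ-Q-Q(y_0)\mathbf 1$ is 3-Lipschitz and vanishes at $Q^*$.

The following picture motivates the proofs. On the time scale $\log n$, the pair $y$ moves at speed about $\varphi(n\pi(y))$, where $\varphi(\nu)=\nu a(\nu)$. Fast learning requires $\varphi$ to become large. If $a$ is nonincreasing, $\varphi$ can only rise gradually, and while it rises, pairs with different frequencies move at different speeds. Unequal speeds can make the offset destabilizing. They are harmless if each speed is either zero or one common value.

## III. Main Result

For $\delta\in(0,1)$ put $\ell_n=\log(n/(\mu\delta))$.

**Theorem 1.** *There are universal constants $C_0,C,c>0$ such that the following hold.*

*(a) Let $a(\nu)=(\theta/\nu)I\{\nu>\nu_0\}$, where $\nu_0\ge3$ is an integer and*
$$\theta\ge C_0\tau^2,\qquad \nu_0\ge C_0\,\theta^4\tau^2\mu^{-2}\ell_{\nu_0}^3. \tag{3}$$
*Put $n_0=4\nu_0/\mu$. With probability at least $1-\delta$, for all $n\ge n_0$,*
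$$\|Q_n-Q^*\|\le C\theta\ell_n\Big(\frac{n_0}{n}\Big)^{2\theta/(C_0\tau^2)}+C\tau^3\sqrt{\frac{\theta\ell_n}{\mu n}}. \tag{4}$$

*(b) Let $K$ be sufficiently large, depending only on $\delta$, and let $N\le\exp(K^c)$. Let $a(\cdot)$ be nonincreasing, with $a(\nu)\le1/3$ for $\nu\ge K^{1/4}$. Then there is an irreducible aperiodic chain with one action and $|S|,\tau,1/\mu\le K$ for which*
$$P\big(\|Q_N-Q^*\|\ge K/4\big)\ge1-\delta .$$

Part (a) remains valid when $\tau$ and $1/\mu$ are replaced by upper bounds. So one schedule, depending only on $K$ and $\delta$, attains accuracy $\epsilon$ on every MDP with $\tau,1/\mu\le K$ after a number of samples polynomial in $K$, $1/\epsilon$ and $\log(1/\delta)$.

In part (b) the schedule may be tuned to both $K$ and $N$, and it need not be smooth. The schedules covered include $\nu^{-\gamma}$ for fixed $\gamma>0$, $\theta/(\nu+h)$ with $h\ge3\theta$, and all constant or stepwise decreasing schedules bounded by $1/3$.

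## IV. Proof

Below, $C$ denotes universal constants that may change from line to line and do not depend on $C_0$.

### A. Concentration bound for delayed stepsizes

We start with two facts about the noiseless iteration. The first uses the link between RVI and Krasnosel'skii–Mann iteration from [6], combined with an error bound as in [7]. The second explains why the delay helps.

**Lemma 1.** *Let $\Psi$ be a composition of maps $Q\mapsto Q+\gamma_nF(Q)$ with $\gamma_n\in[0,1/2]$. Then $\Psi$ is 2-Lipschitz. If $t=\sum_n\gamma_n\ge3$, then*
$$\|\Psi(Q)-Q^*\|\le C\tau t^{-1/2}\|Q-Q^*\|.$$

*Proof.* The iterates are $R_n-\Lambda_n\mathbf 1$, where $R_0=Q$, $\Lambda_0=0$ and
$$R_{n+1}=(1-\gamma_n)R_n+\gamma_n(TR_n-\beta\mathbf 1),$$
$$\Lambda_{n+1}=(1-\gamma_n)\Lambda_n+\gamma_n(R_n(y_0)-\beta).$$
Both $R_n$ and $\Lambda_n$ are 1-Lipschitz in $Q$, which proves the first claim.

Let $x=\|Q-Q^*\|$. For a nonexpansive self-map of a convex set of diameter $D$ in a normed space, the residual after such averaged steps is at most $D/\sqrt{\sum\gamma_n(1-\gamma_n)}$ [16]. Apply this to the ball of radius $x$ about $Q^*$, at the first index where the steps sum to at least $t/2$. By (1), $R_n$ is then within $\rho=4\tau x/\sqrt t$ of some $Q^*+b\mathbf 1$. That point is fixed by the iteration, so $R_n$ stays within $\rho$ of it.

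We have $|\Lambda_n|\le x$ and $|b|\le x+\rho$, and the remaining steps sum to at least $t/3$. So the final $\Lambda_n$ is within $\rho+e^{-t/3}(2x+\rho)$ of $b$. The second claim follows. ∎

Let $s(Q)$ be the length of the smallest interval containing $0$ and all entries of $Q$. This is a norm, with $\|Q\|\le s(Q)\le2\|Q\|$.

**Lemma 2.** *Let $\gamma\in[0,1]$. Suppose $Q'$ agrees with $Q+\gamma F(Q)$ on some entries and is zero on the others. Then $s(Q')\le s(Q)+\gamma$.*

*Proof.* Let $[b_-,b_+]$ be the interval defining $s(Q)$. Add $\gamma Q(y_0)$ to every entry of $Q'$ and to the number $0$. An entry of the first kind becomes $(1-\gamma)Q(y)+\gamma (TQ)(y)\in[b_-,b_++\gamma]$. Zero becomes $\gamma Q(y_0)\in[b_-,b_+]$. ∎

Now set
$$\gamma_n=\frac\theta n,\quad \chi_n(y)=I\{\nu_n(y)>\nu_0\},\quad \epsilon_n=\frac{\theta\tau}{\mu}\sqrt{\frac{\ell_n}{n}},\quad \eta_n=\sqrt{\frac{\theta\ell_n}{\mu n}}.$$
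By (3), for $n\ge\nu_0$,
$$\eta_n\le\epsilon_n\le C_0^{-1/2}/(\theta\ell_{\nu_0}). \tag{5}$$
Divide the times after $\nu_0$ into consecutive blocks, on each of which $\sum\gamma_n\in[1/20,1/15]$. On a block starting at time $m$, define
$$\bar Q_m=Q_m,\qquad \bar Q_{n+1}(y)=\bar Q_n(y)+\gamma_n\chi_n(y)F(\bar Q_n)(y).$$

**Lemma 3.** *With probability at least $1-\delta$, we have $\nu_n(y)\ge\mu n/2$ for all $y$ and $n\ge\nu_0$, and on every block, including its right endpoint,*
$$\|Q_n-\bar Q_n\|\le C\big(\epsilon_m\|Q_m-Q^*\|+\tau\eta_m\big). \tag{6}$$

*Proof.* The Poisson equation for $I\{Y_n=y\}-\pi(y)$ has a solution bounded by $\tau$, namely the expected sum up to the next visit to $i_0$. Azuma's inequality and a union bound therefore give, with probability at least $1-\delta/2$,
$$|\nu_n(y)-n\pi(y)|\le C\tau\sqrt{n\ell_n}\quad\text{for all }y\text{ and }n\ge\nu_0. \tag{7}$$
This implies the first claim.

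Both $a_n(y)$ and $\chi_n(y)$ vanish while $\nu_n(y)\le\nu_0$. Afterwards, their sums against $1$ and $\gamma_n$ are increments of $\theta\log\nu_n(y)$ and $\theta\log n$, up to the usual error in a harmonic sum. Thus (7) gives
$$\Big|\sum_{l=m}^{n}\big(a_l(y)-\gamma_l\chi_l(y)\big)\Big|\le C\epsilon_m. \tag{8}$$
On a block we consequently have $\sum a_n(y)\le1/6$ and $\sum a_n(y)^2\le\theta/(3\mu m)$. By (2), also $\|Q_n\|\le2\|Q_m\|+1$.

Write the increment in (2) as $a_n(y)(F(Q_n)(y)+w_n)$. Here $w_n$ is a martingale difference with $|w_n|\le1+2\|Q_n\|$. Stop at the first failure of (7), and apply the maximal Azuma inequality conditionally on the past at the start of each block. With probability at least $1-\delta/2$, all partial sums of $a_n(y)w_n$ in all blocks are bounded by $C(1+\|Q_m\|)\eta_m$.

The increment of $(Q_n-\bar Q_n)(y)$ is
$$a_n(y)\big(F(Q_n)-F(\bar Q_n)\big)(y)+\big(a_n(y)-\gamma_n\chi_n(y)\big)F(\bar Q_n)(y)+a_n(y)w_n.$$
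Let $\Delta$ be the maximum of $\|Q_n-\bar Q_n\|$ on the block, and let $x=\|Q_m-Q^*\|$. The first terms sum to at most $\Delta/2$. The maximum and the total variation of $F(\bar Q_n)$ on the block are at most $Cx$, so by (8) and summation by parts the second terms sum to at most $C\epsilon_mx$. Hence
$$\Delta\le\Delta/2+C\epsilon_mx+C(\tau+x)\eta_m,$$
which gives (6). ∎

*Proof of Theorem 1(a).* Work on the event of Lemma 3. Entries with $\chi_n(y)=0$ are still zero. By Lemma 2, (5) and (6), one block takes $s(Q)$ to at most $(1+C\epsilon_{\nu_0})s(Q)+1$.

From time $3\nu_0/\mu$ onward, $\chi_n\equiv1$. The first block starting after that time starts by time $n_0$, and at most $C\theta\ell_{\nu_0}$ blocks precede it. By (5), the error at its start is at most $C\theta\ell_{\nu_0}$.

From there on, group the blocks into epochs of $J=\lceil C\tau^2\rceil$ blocks, so that the factor in Lemma 1 is at most $1/8$ over an epoch. Suppose an epoch starts at time $m$ with error $x$, and let $x_{\max}$ be the largest error during it. Propagating the errors (6) through the 2-Lipschitz maps of Lemma 1 gives
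$$x_{\max}\le2x+CJ(\epsilon_mx_{\max}+\tau\eta_m).$$
The error at the end of the epoch obeys the same bound with $x/8$ in place of $2x$. By (3) and (5), $J\epsilon_m$ is as small as we wish when $C_0$ is large. Hence $x_{\max}\le4x+C\tau^3\eta_m$, and the error at the end is at most $x/4+C\tau^3\eta_m$.

An epoch multiplies time by at most $2^{C_0\tau^2/\theta}\le2$, so it reduces $\eta_n$ by a factor of at most $\sqrt2$. Iterating over epochs gives (4). ∎

### B. Lower bound: reduction to a growth estimate

Let $L=\lfloor K^{1/C_4}\rfloor$, and assume $N\le e^L$. We use
$$\epsilon=L^{-C_2},\qquad\alpha=L^{-C_3}.$$
A universal constant $C_1$ comes from Lemma 6 below. The constants $C_2,C_3,C_4$ are then chosen sufficiently large, in that order, and $c=1/(2C_4)$. We write "w.h.p." for "with probability tending to one as $L\to\infty$, uniformly in $a(\cdot)$ and $N$".

There is one action, so $Q_n$ is a vector on $S$. The chain starts at the reference state $0$. Put $a(\nu)=a(\lceil\nu\rceil)$ for real $\nu>0$, and $A(\nu)=\int_0^\nu a$. The *mass* of a set of updates is the sum of their stepsizes.

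**Too little mass.** Suppose $A(N)<K^{1/3}$. Take two states with costs $k(0)=0$ and $k(1)=1$, switching with probability $1/K$. Then $Q^*(1)=(K+1)/2$. The mass $b$ of the switching updates has mean at most $2A(N)/K$, so $b\le K^{-1/3}/8$ w.h.p. Let $q_i=\max_{n\le N}|Q_n(i)|$. From (2),
$$q_0\le b(q_0+q_1),\qquad q_1\le A(N)(1+q_0).$$
Hence $q_1\le2K^{1/3}$, and (b) follows in this case.

From now on assume $A(N)\ge K^{1/3}$. Put
$$N'=\lfloor N/L^3\rfloor,\qquad\Phi=\max_{\nu\le N'}\varphi(\nu),\qquad\nu_1=\min\{\nu\in\mathbb N:\varphi(\nu)\ge\Phi/8\}.$$
We have $A(N')\le2L\Phi$ and $A$ is concave. Therefore
$$K^{1/3}\le A(N)\le L^5\Phi,\qquad\nu_1\ge\Phi/8. \tag{9}$$
In particular, $\Phi$ and $\nu_1$ exceed any fixed power of $L$ once $C_4$ is large.

**The linear recursion.** Let the costs $k_n$ be i.i.d. uniform on $[0,1]$, independent of the chain. Write $a_n=a_n(X_n)$, and let $e_i$ be the standard basis vectors. Then
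$$Q_{n+1}=G_nQ_n+a_nk_ne_{X_n},\qquad G_n=I+a_ne_{X_n}(e_{X_{n+1}}-e_{X_n}-e_0)^{\top}.$$
Put $M(t,s)=G_{t-1}\cdots G_s$ and
$$\mathcal B=\{\|M(N,s)\|\le e^{4L}\text{ for all }s\le N\}.$$
Telescoping gives $M(N,s)-I=\sum_{s\le n<N}M(N,n+1)(G_n-I)$. So off $\mathcal B$, some vector $a_nM(N,n+1)e_{X_n}$ has norm at least $e^{3L}/4$. This vector is the coefficient of $k_n$ in $Q_N$. Given such a path, the probability that $\|Q_N-Q^*\|\le e^L$ is at most $8e^{-2L}$. Since $e^L\ge K$, it suffices to construct a chain with $P(\mathcal B)\to0$.

We will make the products grow during one stretch of time. The difficulty is that the rest of the schedule is arbitrary and might undo the growth. To prevent this, we add states that store it.

**Memory states.** Start with an irreducible *core* chain on $d\ge L$ states, in which $0$ always moves to $1$. Add $m$ *memory* states and a state $\partial$, as follows.

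- Each core transition into $0$ is redirected, with probability $1/m$, to a uniformly chosen memory state.
- A memory state stays put with probability $1-1/m$. On exit it moves to $0$ or to $\partial$ according to a fair bit.
- The state $\partial$ moves to $0$.

The subspace $V=\{x:x(\partial)=0\}$ is invariant under all $G_n$, and updates at $\partial$ act as the identity on $V$. On $V$, an exit from memory state $j$ with stepsize $b$ acts by
$$x(j)\leftarrow(1-b)x(j)-b\,x(0)\,I\{\text{exit to }\partial\}. \tag{10}$$

A *lap* is an excursion from $0$ to $0$. Laps are i.i.d. For a solution of $x_{n+1}=G_nx_n$, let $\xi_t$ be the value of $x(0)$ after its only update in lap $t$. It is determined by the earlier laps.

**Lemma 4.** *Let $\Gamma\ge1$, $\kappa=\lceil Ld\Gamma\rceil$, $m=\kappa^3$ and $g\ge\max\{A(N)/\Gamma,\kappa^5\}$. Start a solution from a vector of norm one in $V$ at the beginning of a fixed lap. Let the* zone *be the $\kappa m$ laps following a later stopping time. Suppose that w.h.p.:*

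1. *the zone ends before time $N$;*
2. *from the start of the zone onward, all stepsizes outside $\partial$ are at most $1/3$;*
3. *memory exits in the zone have stepsizes at least $e^{-L}$;*
4. *at least half the laps in the zone have $|\xi_t|\ge e^g$.*

*Then $P(\mathcal B)\to0$.*

*Proof.* Each lap visits memory with probability $1/m$, independently of the past. By Chebyshev's inequality and a union bound, w.h.p. the zone contains at most $2\kappa$ memory visits, all to distinct states, and at least $\kappa/4$ of them have $|\xi_t|\ge e^g$. The mass of all memory exits before time $2N$ has mean at most $A(2N)$, so w.h.p. it is at most $dA(2N)$. Let $\mathcal E$ be the intersection of these events with 1–4.

Condition on all laps except for the exit bits in the zone, and assume that the memory states visited there are distinct. None of them is read again within the zone. By (10), the vector at the end of the zone is
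$$x^\circ-\sum_l\omega_l\,b_l\,\xi_{t_l}\,e_{j_l}, \tag{11}$$
where the $\omega_l$ are the exit bits and nothing else depends on them.

Let $n_\partial=\sum_l\omega_l$. The zone ends at time $n_1+n_\partial$, where $n_1$ does not depend on the bits. The bits change no visit count except that of $\partial$. Hence
$$B=M(N+n_\partial,\,n_1+n_\partial)\big|_V$$
does not depend on them either.

Suppose some bit string gives an outcome in $\mathcal B\cap\mathcal E$. Since $\|G_n\|\le4$ and $n_\partial\le2\kappa$, every column of $B$ has Euclidean norm at most $e^{4\kappa}$. For every such string, so does the image of (11) under $B$.

On $V$, the determinant of $G_n$ is $1$ for a self-loop or an update at $\partial$. It is $1-2a_n$ for an update at $0$, and $1-a_n$ otherwise. The core updates have total mass at most $dA(2N)$. Therefore
$$|\det B|\ge e^{-16dA(N)}\ge e^{-16d\Gamma g}.$$
By Hadamard's inequality, the number of columns of norm below $e^{-g/2}$ is at most
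$$32d\Gamma+8\kappa(d+m)/g\le\kappa/8 .$$
So at least $\kappa/8$ of the vectors $b_l\xi_{t_l}Be_{j_l}$ have norm at least $e^{g/2-L}>2e^{4\kappa}$.

Kleitman's theorem [17] states that if $J$ vectors have norm at least one, at most $\binom J{\lfloor J/2\rfloor}$ of their subset sums lie in a set of diameter less than one. Hence the conditional probability of $\mathcal B\cap\mathcal E$ is $O(\kappa^{-1/2})$. ∎

It remains to find a core that meets the hypotheses of Lemma 4. The choice depends on the size of $a(\nu_1)$.

### C. Growth when $a(\nu_1)<\alpha$

We first locate a stretch on which $\varphi$ rises and $a$ is almost constant. Put $\omega=\epsilon/L^3$.

**Lemma 5.** *There is $\nu\in[\nu_1,N'/2]$ such that*
$$\varphi(\nu)\ge\frac{\Phi}{8L},\qquad r:=\frac{2a(2\nu)}{a(\nu)}\in\Big[1+\frac1{8L},\,2\Big],$$
*and $a$ varies by at most $\epsilon a(\nu)$ on each of $[e^{-\omega}\nu,e^\omega\nu]$ and $[2e^{-\omega}\nu,2e^\omega\nu]$.*

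*Proof.* Let $\varphi(\nu^*)=\Phi$ with $\nu^*\le N'$. Since $\varphi(\nu_1)\le\Phi/8+1\le\Phi/4$, monotonicity gives $\nu^*\ge4\nu_1$ and
$$\int_{\nu_1}^{\nu^*/2}\big(\varphi(2\nu)-\varphi(\nu)\big)\frac{d\nu}\nu=\int_{\nu^*/2}^{\nu^*}a-\int_{\nu_1}^{2\nu_1}a\ge\frac\Phi4 .$$
The integrand is at most $\Phi$, and the range has measure at most $L$ under $d\nu/\nu$. So the set $E$ on which the integrand is at least $\Phi/(8L)$ has measure at least $1/8$. Since $\varphi(2\nu)\le2\varphi(\nu)$ and $\varphi(\nu)\le\Phi$, the two displayed claims hold on $E$.

Let $o(\nu)=a(e^{-\omega}\nu)-a(e^\omega\nu)$. Then
$$\int_0^{N'}o\le(e^\omega-e^{-\omega})A(N')\le6\omega L\Phi.$$
Hence some $\nu\in E$ satisfies $\nu(o(\nu)+o(2\nu))\le72\,\omega L\Phi\le\epsilon\varphi(\nu)$. ∎

Put $\bar a=a(\nu)$ and $q=L^2$. The core is a directed cycle. Its first $q$ states, beginning with $0$, move forward with probability one. Its remaining $\lceil rq/2\rceil$ states are *lazy*: they stay put with probability $1/2$. Thus $d\le2L^2$.

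Near lap $\nu$, a lazy state has stepsize about $r\bar a/2$ and receives two updates per lap on average. The mean change per lap is then about $\bar a$ times
$$\mathcal A=\mathcal L-we_0^\top .$$
Here $\mathcal L$ is the generator of the cycle with rate $1$ on the first arc and $r/2$ on the lazy arc. The vector $w$ equals $1$ on the first arc and $r$ on the lazy arc. Instability of a generator under a rank one perturbation is also the issue behind [14]. We need it for $r$ close to one, with polynomial robustness.

**Lemma 6.** *There are $\sigma\in[L^{-4},1]$ and a symmetric matrix $P$ of spectral norm at most $L^{C_1}$ such that*
$$2y^\top P\mathcal Ay\ge2\sigma\,y^\top Py+|y|^2/2\quad\text{for all }y\in\mathbb R^d,$$
*and $y^\top Py\ge1/8$ for some $y$ with $\|y\|=1$.*

*Proof.* For $\operatorname{Re}s>0$, let $u=(1+s)^{-q}$ and $v=(1+2s/r)^{-\lceil rq/2\rceil}$. These are the Laplace transforms of the times needed to cross the two arcs. Summing over successive circuits gives
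$$1+e_0^\top(sI-\mathcal L)^{-1}w=1+\frac1s+\frac{(r-1)u(1-v)}{s(1-uv)}=\frac{\psi(s)}{s(1-uv)}, \tag{12}$$
where $\psi(s)=(1+s)(1-uv)+(r-1)u(1-v)$. So every zero of $\psi$ in the right half-plane is an eigenvalue of $\mathcal A$.

For $|\zeta|\le5$,
$$\psi(\zeta/q)=(1-e^{-\zeta})(1+re^{-\zeta})+O(1/q).$$
The main term vanishes at $\log r+\mathrm i\pi$. On the circle of radius $(\log r)/2$ about that point, its modulus is at least $(\log r)/4\ge1/(64L)$. By Rouché's theorem, $\psi(\zeta/q)$ has a zero with real part at least $1/(32L)$.

This function has at most $2q+1$ zeros. Choose $\varsigma\in[1/(128L),1/(64L)]$ at distance at least $L^{-4}$ from all their real parts, and set $\sigma=\varsigma/q$.

Consider a disc of radius $10$ centred at $4+\mathrm it$, where $|t|\le10q$. On it, $\psi(\zeta/q)$ is analytic and bounded by $C$, and at the centre its modulus is at least $1/2$. By Jensen's formula it has at most $C$ zeros in the concentric disc of radius $8$. Divide these out and apply Harnack's inequality to the logarithm of the modulus of the quotient. This yields
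$$|\psi(s)|\ge L^{-C}\quad\text{for }\operatorname{Re}s=\sigma,\ |\operatorname{Im}s|\le10.$$
Also $\|(sI-\mathcal L)^{-1}\|\le1/\sigma$ there. By (12) and the Sherman–Morrison formula, $\|(sI-\mathcal A)^{-1}\|\le L^C$ on this segment. On the rest of the line it is at most $2/|s|$, because $\|\mathcal A\|\le4$.

We now use the standard quadratic form of an exponential dichotomy [18]. Let $H=\mathcal A-\sigma I$, and let $\Pi_+,\Pi_-$ be its spectral projections for the right and left half-planes. Define
$$y^\top Py=\int_0^\infty\big(|e^{-tH}\Pi_+y|^2-|e^{tH}\Pi_-y|^2\big)\,dt .$$
Then $2y^\top PHy=|\Pi_+y|^2+|\Pi_-y|^2\ge|y|^2/2$. By Plancherel's theorem,
$$|y^\top Py|\le\frac1{2\pi}\int_{\mathbb R}|(\mathrm itI-H)^{-1}y|^2\,dt\le L^{C_1}|y|^2 .$$
Finally, $H$ has an eigenvalue with real part in $(0,4]$. A corresponding eigenvector $f$ satisfies $f^*Pf\ge|f|^2/8$. Its real or imaginary part, normalized, gives the last claim. ∎

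Attach memory states using
$$\Gamma=L^{14}/\epsilon,\qquad g=\Phi\epsilon/L^9.$$
By (9), $g\ge\max\{A(N)/\Gamma,\kappa^5\}$. Also $1/m\le\epsilon$. Choose $C_3$ so that $\alpha\le\epsilon/m^3$ for every $d\le2L^2$.

Consider the laps numbered in $(\nu,e^{\omega/2}\nu]$. The mean lap length is at most $4L^2$, and its variance is polynomial in $L$. By (9) and Chebyshev's inequality, w.h.p. these laps end before time $N$, and during them:

- lazy states have visit counts in $[2e^{-\omega}\nu,2e^\omega\nu]$;
- memory states have visit counts in $[\nu/(2m),\nu]$.

The memory stepsizes then lie between $\bar a\ge e^{-L}$ and $2m\Phi/\nu\le16Lm\bar a$. This gives hypotheses 1–3 of Lemma 4 for any zone within these laps.

Divide the laps into blocks of $J=\lceil\epsilon/\bar a\rceil\ge m^3$ laps, discarding an incomplete last block. Put $h=J\bar a\in[\epsilon,2\epsilon]$. Let $t_*$ be $h$ times the number of blocks. Then $t_*\ge\Phi\omega/(20L)$, so $g\le\sigma t_*/16$.

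W.h.p. the following counts hold in every block. Each lazy state has between $2J(1-\epsilon)$ and $2J(1+\epsilon)$ visits. Memory is entered at most $2J/m$ times, and each memory state has at most $2J/m$ visits. Indeed, Chernoff's bound gives failure probability at most $2e^{-m/C}$ for each count, and there are at most $e^L$ blocks.

On this event, each core state has mass at most $3h$ in a block, and each memory state has mass at most $32Lh$. So $\|x\|$ at most doubles within a block, and each core coordinate moves by $O(h\|x\|)$. The core updates that read memory have mass $O(h\epsilon)$.

Let $y$ be the core part of $x$ at the start of a block, and let $z$ be the max-norm of its memory part. Write $y^+,z^+$ for the values at the end. The estimates above and Lemma 5 give
$$y^+=y+h\mathcal Ay+O(h\epsilon\|x\|),\qquad z^+\le z+32Lh|y(0)|+O(Lh\epsilon\|x\|). \tag{13}$$

Put $\lambda=\sigma/L^3$ and $W=y^\top Py-\lambda z^2$. By (13) and Lemma 6,
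$$W^+-W\ge h\Big(2\sigma W+\tfrac12|y|^2+2\sigma\lambda z^2-64L\lambda z|y|-\epsilon L^{C}(|y|^2+z^2)\Big),$$
where $C$ does not depend on $C_2$. Moreover $64L\lambda z|y|\le|y|^2/4+\sigma\lambda z^2$. So for $C_2$ large, $W^+\ge(1+2\sigma h)W$. Start the first block from the vector in Lemma 6, extended by zero. After the last block,
$$\|x\|\ge L^{-C}e^{\sigma t_*/2}. \tag{14}$$

Some block must start with both $\|x\|\ge e^{2g}$ and $|x(0)|\ge\sigma\|x\|/L^2$. To see this, note that $I+h\mathcal L$ is a stochastic matrix. By (13), a block violating the second inequality multiplies $\|x\|$ by at most $1+\sigma h/4$. If no block satisfied both, the final norm would be at most $2e^{2g+\sigma t_*/4}$, contradicting (14).

Start the zone at the first such block. It fits inside the block, since $J\ge\kappa m$. Within the block $x(0)$ moves by $O(h\|x\|)$, so throughout the zone
$$|\xi_t|\ge\sigma e^{2g}/(2L^2)\ge e^g .$$
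This is hypothesis 4, and Lemma 4 applies.

### D. Growth when $a(\nu_1)\ge\alpha$

Here the stepsizes are too large for averaging, and we use the randomness of long sojourns instead. Put $\rho=\alpha^{-6}$. The core has states $0,1,1',\dots,L,L'$. State $0$ moves to $1$, and state $l$ moves to $l'$. State $l'$ returns to $l$ with probability $1-1/\rho$. Otherwise it moves to $l+1$, or to $0$ if $l=L$.

Let $t_*=\lfloor\nu_1/(6L\rho)\rfloor$, and attach memory states using
$$\Gamma=L^7\rho,\qquad g=t_*/2 .$$
Again (9) gives $g\ge\max\{A(N)/\Gamma,\kappa^5\}$. The zone consists of the last $\kappa m$ of the first $t_*$ laps.

The mean lap length is at most $3L\rho$. By Chebyshev's inequality, w.h.p. the first $t_*$ laps end before time $\nu_1$, and every state has been visited $K^{1/4}$ times before the zone. This gives hypotheses 1–3. To verify hypothesis 4 we may replace $a$ by $\max\{a,\alpha\}$, which on that event changes nothing in these laps.

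Start from $e_1$ at lap $1$, so that $\xi_1\ge\alpha$. Let $H_{t,l}$ be the number of visits to $l$ in lap $t$. These variables are independent and geometric, with atoms at most $1/\rho$. Let $x_{t,l}$ and $x'_{t,l}$ be the values at $l$ and $l'$ after lap $t$. These two states have equal visit counts, so within a lap they use the same stepsizes $b_1,b_2,\dots\in[\alpha,1]$. Direct substitution gives
$$x_{t,l}=x_{t-1,l}+\sum_{h=1}^{H_{t,l}}b_h(D_h-\xi_t), \tag{15}$$
where $D_1=x'_{t-1,l}-x_{t-1,l}$ and $D_{h+1}=(1-b_h)^2D_h-b_h^2\xi_t$.

Let $\mathcal G_t$ be generated by all the memory randomness and by the $H_{s,l}$ with $s+2l-1\le t$. Call $t\ge2$ a *success* if
$$|\xi_t|\ge\alpha^{j-3}|\xi_{t-j}|\quad\text{for every odd }j<\min\{t,2L\}.$$

**Lemma 7.** *The variable $\xi_t$ is $\mathcal G_t$-measurable. Given $\mathcal G_{t-1}$, lap $t$ is a success with probability at least $1-12\alpha^2$.*

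*Proof.* A state is read by its predecessor before it is updated in the same lap. By induction on $s$, the variables $\xi_s$, $x_{s,l}$ and $x'_{s,l}$ are measurable with respect to $\mathcal G_s$, $\mathcal G_{s+2l-1}$ and $\mathcal G_{s+2l}$ respectively.

Choose the admissible $j=2l-1$ that maximizes $\alpha^j|\xi_{t-j}|$, and put $s=t-j$. This choice is $\mathcal G_{t-1}$-measurable. We may assume $\xi_s\ne0$. Freeze all variables except $H_{s,l}$. By the measurability just shown, it affects $\xi_t$ only along the chain
$$x_{s,l}\to x'_{s+1,l-1}\to x_{s+2,l-1}\to\cdots\to x_{t-1,1}\to\xi_t .$$
Each of the $j$ links is affine with coefficient at least $\alpha$. For a link from $x'$ to $x$ this follows from (15); for the other links the coefficient is a stepsize. So $\xi_t$ is an affine function of $x_{s,l}$ with slope at least $\alpha^j$. Failure therefore confines $x_{s,l}/\xi_s$ to a fixed interval of length $2\alpha^{-3}$.

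Normalize $\xi_s=1$ in (15). While $D_h$ is positive, $D_{h+1}\le(1-\alpha)^2D_h$. Once it is nonpositive, it stays so. The indices thus fall into three consecutive ranges:
$$D_h\ge3/2,\qquad1/2<D_h<3/2,\qquad D_h\le1/2.$$
The middle range has at most $2/\alpha$ indices. On each of the others, the sum in (15) is monotone, with increments of size at least $\alpha/2$. Hence at most $12\alpha^{-4}$ values of $H_{s,l}$ cause failure. Their total probability is at most $12\alpha^{-4}/\rho=12\alpha^2$. ∎

By Lemma 7 and Markov's inequality, w.h.p. at most one percent of the first $t_*$ laps fail, and at most one percent of the zone fails. Also, w.h.p. no $L$ consecutive laps of the same parity all fail, since this has probability at most $e^L(12\alpha^2)^L$.

Starting at lap $1$, repeatedly jump to the first later success at odd distance. A jump of length $1+2f$ skips $f<L$ failures and multiplies $|\xi|$ by at least $\alpha^{2f-2}$. Suppose the jumps reach a lap $t\ge t_*/2$ after skipping $f_*\le t_*/100$ failures in total. Then there were $t-1-2f_*$ jumps, so
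$$|\xi_t|\ge\alpha^{3+6f_*-2t}\ge e^{t_*/2}=e^g .$$
The jumps land on at least $0.98\kappa m-4L\ge\kappa m/2$ laps of the zone. This is hypothesis 4, and Lemma 4 applies.

In both cases the resulting chain is irreducible and has self-loops. Its size and mean lap length are polynomial in $L$, and each state is visited in a lap with probability at least $1/(2m^2)$. So $|S|$, $\tau$ and $1/\mu$ are bounded by powers of $L$ that do not depend on $C_4$. They are at most $K$ when $C_4$ is large. This proves Theorem 1(b). ∎

## V. Comparison with SSP Q-learning

In the SSP scheme of [2], [4], the scalar subtracted from each update is projected onto a bounded interval. The norm of the table can therefore grow at most linearly in the accumulated stepsizes, on every sample path. In (2) the subtracted scalar is an entry of the table, and the feedback can amplify errors exponentially. In the chains of Sections IV-C and IV-D we have $Q^*=\frac12\mathbf 1$. The algorithm starts within $1/2$ of the answer and, with high probability, is more than $e^L$ away from it at time $N$.

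The experiments in [4] suggested that the advantage of RVI diminishes as the transition graph becomes sparser. Our hard instances have sparse, cycle-like cores, which is consistent with that observation. The result is a worst case statement for local clocks, and it makes no claim about the random chains or the global clock used in those experiments. Part (a) shows that these instances are not statistically hard, and that the same recursion learns them in polynomial time once its stepsizes are delayed.

Some questions remain. The exponent $c$ is small, and the powers of $\tau$ in (3) and (4) have not been optimized; the nested algorithm of [11] has better constants. The lower bound uses noisy cost observations and the offset $Q(i_0,u_0)$. It does not cover schedules that stay above $1/3$ for more than $K^{1/4}$ visits. It would be useful to know which other offsets admit polynomial guarantees with monotone stepsizes.
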